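# Ordering Critical Sections Without Knowing the Number of Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependency graph approach to multiprocessor synchronization fixes the order of the critical sections on every semaphore before it looks at the number $M$ of processors. The order with the shortest critical path is known to lose a factor tending to $2$ in the makespan. This paper asks how much of that loss is caused by not knowing $M$. We consider frame-based tasks with non-nested critical sections under global preemptive scheduling on identical processors. If tasks may have any number of critical sections, the answer is the golden ratio $\varphi\approx1.618$: every task set has one order that is within a factor $\varphi$ of the optimum for all $M$ simultaneously, and no smaller constant is possible. With one critical section per task, the best constant lies between $1.186$ and $\sqrt2$, and an order with ratio $3/2+\epsilon$ can be computed in polynomial time for fixed $\epsilon>0$. For such tasks we also show that the worst-case gap between the optimal makespan and its standard lower bound is exactly $3/2$.

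## 1 Introduction

Real-time tasks that share data protect their accesses with binary semaphores. On a multiprocessor, the order in which a semaphore is granted determines both how long the chains of waiting tasks become and how much work is available to the processors in the meantime. Locking protocols decide this order at runtime.

The *dependency graph approach* of Chen, von der Brüggen, Shi, and Ueter [1] decides it offline. Its first step orders the critical sections of each semaphore, which turns the task set into a directed acyclic graph. Its second step schedules that graph on $M$ processors. The approach has since been extended to periodic tasks [2], to better partitioning heuristics [3], and to several critical sections per task [4].

In [1] and [4], the first step aims at a graph $G^*$ with the shortest critical path. This objective does not involve $M$, so the same order can be kept when the application moves to another platform or loses some of its processors. For one critical section per task, Chen et al. [1] combined the approximation scheme of Hall and Shmoys [5] with list scheduling [6] and obtained the ratio $2+\epsilon-\frac{1+\epsilon}{M}$. They also proved that the best schedule of $G^*$ can be a factor $2-\frac2M+\frac1{M^2}$ from the optimum, even with preemption and migration [1, Theorem 6].

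That lower bound concerns one way of choosing the graph. It leaves two questions open:

- *How good can a single dependency graph be for all numbers of processors at once?*
- *Can a graph that breaks the factor 2 on all platforms be found efficiently?*

Decisions taken before the platform is known have been studied for other problems. Stein and Zhong [7] and Eberle et al. [8] group independent jobs into bags for unknown machines, and Epstein et al. [9] sequence jobs for one machine of unknown behavior. These models have no mutual exclusion. To our knowledge, the questions above have not been considered.

**Contribution:** For frame-based tasks with non-nested critical sections under global preemptive scheduling, we prove the following.

- Every task set has a dependency graph that is within $\varphi=\frac{1+\sqrt5}{2}$ of the optimum for every $M$ (Theorem 1). It suffices to optimize the graph for about $\varphi$ times the average parallelism of $G^*$. This is an existence result.
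- The constant $\varphi$ is optimal when the numbers of semaphores and of critical sections per task are unrestricted (Theorem 2).
- With one critical section per task, a polynomial-time algorithm that is not given $M$ finds a graph within $3/2+\epsilon$ of the optimum for every $M$ (Theorem 5). For small $\epsilon$ and $M\ge3$ this improves the ratio of [1], although the schedules of [1] are semi-partitioned and ours are global.
- With one critical section per task, the lower bound of [1, Theorem 1] has worst-case gap exactly $3/2$. The best constant for a single graph lies in $[\frac{\sqrt{33}-1}{4},\sqrt2]$, and we do not determine it exactly (Theorems 3 and 6).

Several ingredients are classical. Lemma 1 is a simulation argument in the style of Graham [6] and Brent [10]. Eager et al. [11] identified average parallelism as a good operating point for a fixed graph. Our algorithm uses the flow network of Horn [12]. Like Johnson's rule [13], it compares the work before and after an operation, and Wang et al. [14] obtained a ratio of $3/2$ for the related two-machine reentrant shop. The use of widely separated operation lengths in Theorem 2 comes from the job shop constructions of Feige and Scheideler [15] and Mastrolilli and Svensson [16].

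## 2 System Model

### 2.1 Task Model

A set $\mathbf T$ of $N$ tasks is released at time $0$. Each task is a finite sequence of *subjobs* with non-negative execution times. A subjob is either a non-critical section or a critical section guarded by one binary semaphore. The total execution time is $W>0$.

In the special case *TS-OCS* of [1], task $\tau_i=(C_{i,1},A_{i,1},C_{i,2})$ consists of a non-critical section, a critical section, and a second non-critical section. We call the two non-critical sections its *head* and its *tail*.

A *dependency graph* $G$ is an acyclic graph on the subjobs that consists of the chain of each task and one chain through the critical sections of each semaphore. Two subjobs are *comparable* if a directed path joins them. The largest total execution time on a path is $len(G)$. We let $G^*$ minimize $len(G)$ and write $L^*=len(G^*)$.

### 2.2 Scheduling Strategies

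Scheduling is global and preemptive on $M$ identical processors, and a preempted critical section keeps its semaphore. Every feasible schedule respects some dependency graph: sort the subjobs by start time, then by finishing time, and break remaining ties consistently with the tasks.

It is convenient to allow any real capacity $w>0$. A *fluid schedule* of $G$ respects its precedence constraints and executes every subjob at a piecewise constant rate in $[0,1]$. It has *capacity* $w$ if the rates always sum to at most $w$. We write $L_w(G)$ for the minimum makespan with capacity $w$.

For an integer $M$, the value $L_M(G)$ is the ordinary preemptive optimum of $G$. Indeed, between consecutive starts, completions, and rate changes, the running subjobs are pairwise incomparable, so McNaughton's wrap-around rule [17] places them on $M$ processors.

### 2.3 Approximation Metrics

Let $OPT_w=\min_G L_w(G)$. This is non-increasing in $w$, and as in [1, Theorem 1],

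$$OPT_w\ge\max\{L^*,\,W/w\}.\tag{1}$$

For $M\ge N$ we have $L_M(G)=len(G)$.

**Definition 1.** The *oblivious ratio* of a dependency graph $G$ is

$$\rho(G)=\max_{M=1,2,\dots}\frac{L_M(G)}{OPT_M}.$$

The denominator may use a different graph for each $M$. For a common deadline, $\rho(G)$ is therefore a speedup factor that $G$ guarantees on every platform.

## 3 One Dependency Graph for All Platforms

We first bound the effect of reducing the capacity. The following lemma holds for any acyclic graph with total execution time $W$. We write $x^+=\max\{x,0\}$.

**Lemma 1.** If $G$ has a fluid schedule in $[0,H]$ with total rate $R(t)$, then

$$L_w(G)\le H+\frac1w\int_0^H (R(t)-w)^+\,dt.\tag{2}$$

In particular,

$$L_w(G)\le\Big(1-\frac1w\Big)len(G)+\frac Ww\qquad\text{for }w\ge1,\tag{3}$$

$$L_w(G)\le L_{w_0}(G)+\frac Ww-\frac W{w_0}\qquad\text{for }w\le w_0.\tag{4}$$

*Proof.* Slowing the schedule down by the factor $R(t)/w$ wherever $R(t)>w$ gives (2).

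For (3), execute every subjob at rate $1$ as early as possible. Then $H=len(G)$ and $R\ge1$, so $(R-w)^+\le R-1$.

For (4), take an optimal schedule with capacity $w_0$. Since $R\le w_0$, we have $(R-w)^+\le R\,(1-w/w_0)$. ∎

**Lemma 2.** If $L_{w_0}(G)=OPT_{w_0}=H$, then

$$\rho(G)\le\max\Big\{\frac H{L^*},\;2-\frac{W}{w_0H}\Big\}.$$

*Proof.* If $M\ge w_0$, then $L_M(G)\le H$ and $OPT_M\ge L^*$. If $M<w_0$, then $OPT_M\ge\max\{H,W/M\}$. Using (4) and $H\ge W/w_0$,

$$L_M(G)\le\frac WM+\Big(1-\frac W{w_0H}\Big)H\le\Big(2-\frac W{w_0H}\Big)OPT_M.\qquad∎$$

**Theorem 1.** Let $M_0=\lfloor\varphi W/L^*\rfloor$. Under global preemptive scheduling, every dependency graph $G$ that is optimal for $M_0$ processors satisfies $\rho(G)\le\varphi$.

*Proof.* Since $W\ge L^*$, we have $M_0\ge1$. Moreover,

$$M_0\ge\frac{\varphi W}{L^*}-1\ge\varphi\,\frac{W-L^*}{L^*}.$$

Applying (3) to $G^*$ gives

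$$H=OPT_{M_0}\le L^*+\frac{W-L^*}{M_0}\le\Big(1+\frac1\varphi\Big)L^*=\varphi L^*.$$

Also $W/M_0\ge L^*/\varphi$. Lemma 2 yields $\rho(G)\le\max\{\varphi,\,2-\varphi^{-2}\}=\varphi$. ∎

## 4 Lower Bounds

The instances in this section contain subjobs of length zero, as the model of [1] permits. Giving them tiny positive lengths changes every $L_M(G)$ by at most the total length added, so the bounds do not depend on this convention.

### 4.1 Multiple Critical Sections

The proof of Theorem 1 uses no property of semaphores. Nevertheless, non-nested semaphores are expressive enough to make it tight.

**Theorem 2.** For every $\epsilon>0$ there is a task set with non-nested critical sections in which every dependency graph $G$ has $\rho(G)\ge\varphi-\epsilon$.

*Proof.* For an integer $n\ge7$, let

$$r=\lfloor n/\varphi\rfloor,\qquad a=n^3,\qquad d=rn^2,\qquad b=a+d.$$

Then $b\le2a$, and $b/a\to\varphi$ as $n\to\infty$. A task *touches* a semaphore by executing a critical section of length zero on it. The instance is as follows.

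- There are $d$ *long tasks* $X_0,\dots,X_{d-1}$. Task $X_x$ consists of the *phases* $(x,1),\dots,(x,a)$, each of length $1$.
- Phase $(x,k)$ lies in *row* $k$ and *column* $x+k$. Two phases *conflict* if they differ in both row and column.
- The $F=ad$ phases are numbered $1,\dots,F$ arbitrarily, and $B=F+1$. The semaphores are $\sigma_0,\dots,\sigma_F$.
- Phase $f$ consists of $B^f$ *pieces*, each a critical section of length $B^{-f}$ on $\sigma_f$. Between consecutive pieces, it touches $\sigma_g$ for every conflicting phase $g<f$.
- Between consecutive phases, a long task touches $\sigma_0$.
- For each $t\in\{1,\dots,b\}$ there are $bd$ *short tasks* of type $t$. Each consists of $B^{F+1}$ non-critical pieces of length $B^{-(F+1)}$. Between consecutive pieces, it touches $\sigma_g$ for every phase $g$ outside column $t$.

The instance can be executed by rows or by columns. On $N$ processors, execute all short tasks in $[0,1]$ and row $k$ in $[k,k+1]$. On $M=(b+1)d$ processors, execute column $t$ and the short tasks of type $t$ in $[t-1,t]$. In both schedules, no $\sigma_g$ is touched while phase $g$ runs. Hence

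$$OPT_N\le a+1,\qquad OPT_M\le b.$$

No graph combines the advantages of the two schedules. The Appendix proves that every dependency graph satisfies

$$len(G)\ge b-4n^2\qquad\text{or}\qquad L_M(G)\ge a+b-6n^2.\tag{5}$$

Consequently,

$$\rho(G)\ge\min\Big\{\frac{b-4n^2}{a+1},\;\frac{a+b-6n^2}{b}\Big\},$$

and both terms tend to $\varphi=1+1/\varphi$. ∎

The row schedule and the column schedule are partitioned and non-preemptive. The lower bound therefore also holds when all schedules are required to be semi-partitioned or partitioned.

### 4.2 One Critical Section

**Theorem 3.** For every $\epsilon>0$, each of the following holds for some TS-OCS task set with one semaphore.

(a) Every dependency graph has $\rho(G)\ge\frac{\sqrt{33}-1}{4}-\epsilon$.

(b) For some $M$, $\;OPT_M\ge(\frac32-\epsilon)\max\{L^*,W/M\}$.

*Proof.* (a) Let $y=\frac{\sqrt{33}-5}{4}$ and $q=\frac{1-y}2$, so that $y+2q=1$ and $(1+y)^2=1+q$. Take $\tau_1=(0,y+q,q)$ and $2(M-1)$ tasks $(y,0,q)$.

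Ordering $\tau_1$ first shows $OPT_N=1$. On $M$ processors, start $\tau_1$ at time $y$, and run two of the other tasks back to back on each remaining processor. Their critical sections occur at times $y$ and $2y+q$, the endpoints of the critical section of $\tau_1$. Thus $OPT_M\le1+y$.

If $\tau_1$ is not first in $G$, then $len(G)\ge1+y$. If it is first, no tail starts before $y+q$, so

$$L_M(G)\ge y+q+\frac{2(M-1)q}{M}.$$

The right-hand side tends to $1+q=(1+y)^2$. For large $M$, both cases give $\rho(G)\ge1+y-\epsilon$.

(b) Take $\tau_1=(0,1,0)$ and $M(M-1)$ tasks $(\frac1{2M},0,\frac1{2M})$. Then $W/M=1$ and $L^*\le1+\frac1{2M}$. While $\tau_1$ holds the semaphore, each other task can execute at most one of its non-critical sections. Hence $OPT_M\ge1+\frac{M-1}{2M}$, and the claim follows for large $M$. ∎

## 5 Algorithm to Construct $G$

This section and the next consider TS-OCS. Starting from a graph with a short critical path, we test whether it forces the processors to idle for long. If it does, the test identifies tasks that can be moved to the opposite end of the order at a small cost.

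### 5.1 One Semaphore

Throughout this subsection, all tasks share one semaphore, $len(G)\le1$, and $w\ge\max\{1,W\}$.

Let $[s_i,e_i]$ be the interval occupied by the critical section of $\tau_i$ when every subjob of $G$ runs as early as possible. The three subjobs of $\tau_i$ receive the *windows* $[0,s_i]$, $[s_i,e_i]$, and $[e_i,1]$. Each window is at least as long as its subjob.

A *partial schedule* executes subjobs inside their windows, at rates in $[0,1]$ and with capacity $w$, but may leave work unfinished. The unfinished amount is its *loss*. We can insert the missing work by raising rates inside the windows, ignoring the capacity. By (2), this gives the following.

**Observation 1.** A partial schedule with loss $\ell$ yields a complete schedule with capacity $w$ and makespan at most $1+\ell/w$.

The points $s_i,e_i$ cut $[0,1]$ into *elementary intervals*. Partial schedules correspond to flows in Horn's network [12], which has the following arcs:

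- from the source to each subjob, with its execution time as capacity;
- from each subjob to each elementary interval $I$ in its window, with capacity $|I|$;
- from each $I$ to the sink, with capacity $w|I|$.

Take a minimum cut, and let $U$ be the union of the elementary intervals on its sink side. Let $u_i^-,u_i^0,u_i^+$ be the measures of $U$ within the three windows of $\tau_i$. Define

$$\kappa_i=\min\{C_{i,1},u_i^-\}+u_i^0+\min\{C_{i,2},u_i^+\},\qquad K=\sum_i\kappa_i,\qquad\Delta=|U|-\frac Kw.$$

The cut has capacity $w(1-|U|)+K=w(1-\Delta)$. Any flow executes at most $w(1-|U|)$ work outside $U$. Inside $U$, each subjob receives at most its term in $\kappa_i$. By the max-flow min-cut theorem, all these bounds are attained:

**Observation 2.** In a maximum flow, each subjob of $\tau_i$ receives inside $U$ exactly its term in $\kappa_i$.

---

**Algorithm 1** Reordering for one semaphore

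**Input:** $G$ with $len(G)\le1$, and a capacity $w\ge\max\{1,W\}$

1. Compute $U$ and $\Delta$.
2. If $\Delta\le1-\frac W{2w}$, return $G$.
3. Let $t_1=\inf U$ and $t_2=\sup U$.
4. Let $\mathbf T_{\rm front}=\{\tau_i: s_i\ge t_2,\ C_{i,1}\le C_{i,2}\}$.
5. Let $\mathbf T_{\rm back}=\{\tau_i: e_i\le t_1,\ C_{i,2}\le C_{i,1}\}$.
6. Let $\mathbf T_{\rm mid}$ contain the remaining tasks.
7. Return the graph $G'$ whose order is $\mathbf T_{\rm front}$ reversed, then $\mathbf T_{\rm mid}$ as in $G$, then $\mathbf T_{\rm back}$ reversed.

---

**Lemma 3.** $L_w(G)\le W/w+\Delta$.

*Proof.* A maximum flow has loss $W-w(1-\Delta)$. Apply Observation 1. ∎

**Lemma 4.** If $\Delta>1/2$, the graph $G'$ of Lines 3–7 satisfies $L_w(G')\le2-\Delta$.

*Proof.* We have $|U|\ge\Delta>1/2$, and therefore

$$m:=t_1+(1-t_2)\le1-|U|<\tfrac12.$$

Give $\tau_i$ the *budget* $\beta_i=\kappa_i+A_{i,1}-u_i^0$. The windows of the critical sections do not overlap, so

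$$\sum_i\beta_i\le K+1-|U|.\tag{6}$$

We schedule $G'$ in three consecutive stages:

1. the heads and critical sections of $\mathbf T_{\rm front}$;
2. all of $\mathbf T_{\rm mid}$, the tails of $\mathbf T_{\rm front}$, and the heads of $\mathbf T_{\rm back}$;
3. the critical sections and tails of $\mathbf T_{\rm back}$.

**Stages 1 and 3.** For $\tau_i\in\mathbf T_{\rm front}$ we have $C_{i,1}\le C_{i,2}\le1-e_i\le m$. With unlimited capacity, its critical section can thus run in the mirrored interval $[1-e_i,1-s_i]\subseteq[0,1-t_2]$. Hence Stage 1 has critical path length at most $1-t_2$. Since $u_i^-=|U|>m$ and $u_i^0=u_i^+=0$, the work of $\tau_i$ in this stage is $C_{i,1}+A_{i,1}=\beta_i$.

Symmetrically, Stage 3 has critical path length at most $t_1$, and each $\tau_i\in\mathbf T_{\rm back}$ has work $\beta_i$ in it. By (3), the two stages together take at most

$$\Big(1-\frac1w\Big)m+\frac1w\sum_{\tau_i\notin\mathbf T_{\rm mid}}\beta_i.\tag{7}$$

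**Stage 2, the tasks of $\mathbf T_{\rm mid}$.** We construct a partial schedule, with the original windows, in which each $\tau_i\in\mathbf T_{\rm mid}$ loses at most $\beta_i$. Inside $U$, run these tasks as in the maximum flow. By Observation 2, the critical section of $\tau_i$ loses $A_{i,1}-u_i^0$. It remains to limit the combined loss of its head and tail to $\kappa_i$. There are four cases.

- $C_{i,1}\le u_i^-$ and $C_{i,2}\le u_i^+$. Head and tail lose nothing.
- $C_{i,1}>u_i^-$ and $C_{i,2}>u_i^+$. They lose at most the length of their windows outside $U$, which is at most $1-|U|<|U|=\kappa_i$.
- $C_{i,1}\le u_i^-$ and $C_{i,2}>u_i^+$. If $s_i\ge t_2$, the loss is $C_{i,2}<C_{i,1}=\kappa_i$, because $\tau_i\notin\mathbf T_{\rm front}$. If $s_i<t_2$, call $\tau_i$ *right-open*.
- $C_{i,1}>u_i^-$ and $C_{i,2}\le u_i^+$. If $e_i\le t_1$, the loss is $C_{i,1}<C_{i,2}=\kappa_i$, because $\tau_i\notin\mathbf T_{\rm back}$. If $e_i>t_1$, call $\tau_i$ *left-open*.

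Only the open tasks need further execution. By Observation 2, a right-open task runs at rate $1$ throughout $U\cap[s_i,1]$, and this set contains the last elementary interval of $U$. Hence there are at most $w$ right-open tasks. Likewise, there are at most $w$ left-open tasks.

We serve the two groups at disjoint times outside $U$. Let

$$g(t)=2\,|U\cap[0,t]|-t.$$

This function has slope $1$ in $U$ and slope $-1$ elsewhere, and $g(0)=0<g(1)$.

For a right-open task,

$$g(e_i)-g(1)=1-e_i-2u_i^+\ge C_{i,2}-2u_i^+.$$

Suppose the right-hand side is positive. From $e_i$ until $g$ first descends to the value $g(1)$, the function stays positive, and at least $C_{i,2}-2u_i^+$ time is spent outside $U$. We can therefore run the tail at rate $1$ for $\max\{C_{i,2}-2u_i^+,0\}$ further time units, at instants outside $U$ with $g>0$. Its loss is then at most $u_i^+\le\kappa_i$.

For a left-open task,

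$$-g(s_i)=s_i-2u_i^-\ge C_{i,1}-2u_i^-.$$

If the right-hand side is positive, at least that much time is spent outside $U$ between the last zero of $g$ before $s_i$ and $s_i$. We run the head for $\max\{C_{i,1}-2u_i^-,0\}$ further time units, at instants outside $U$ with $g<0$. Its loss is then at most $u_i^-\le\kappa_i$.

The two groups never run together outside $U$, so the capacity is respected.

**Stage 2, the remaining subjobs.** The tails of $\mathbf T_{\rm front}$ and the heads of $\mathbf T_{\rm back}$ have no precedence constraints within this stage, so we give them the window $[0,1]$. Each has length at most $m<1/2$.

Let $\lambda(t)\le w$ be the capacity unused so far, and let $\Lambda=\int_0^1\lambda(t)\,dt$. Counting only the time in $U$ gives $\Lambda\ge w|U|-K>w/2$. Since $w\ge W$, the value $\Lambda$ is also at least the total length of these subjobs.

Run such a subjob of length $y$ at rate $y\lambda(t)/\Lambda$. The first bound on $\Lambda$ makes each rate at most $1$, and the second makes their sum at most $\lambda(t)$. These subjobs thus lose nothing.

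**Total length.** By Observation 1, Stage 2 takes at most $1+\frac1w\sum_{\tau_i\in\mathbf T_{\rm mid}}\beta_i$. Adding (7) and using (6),

$$L_w(G')\le1+\Big(1-\frac1w\Big)(1-|U|)+\frac{K+1-|U|}{w}=2-\Delta.\qquad∎$$

### 5.2 Several Semaphores

**Theorem 4.** Let $G$ be a dependency graph of a TS-OCS task set, and let $w\ge W/len(G)$. There is a dependency graph $G'$ with

$$L_w(G')\le len(G)+\frac W{2w}.$$

For rational data, $G'$ and such a schedule can be computed in polynomial time.

*Proof.* Scale time so that $len(G)=1$. Let $W_k$ be the total execution time of the tasks that use semaphore $k$, and reserve for them the capacity $w_k=wW_k/W\ge W_k$. These groups of tasks are independent, and their capacities sum to $w$. Groups with $W_k=0$ need no time.

If $0<w_k<1$, execute the subjobs of the group one after another at rate $w_k$. This takes $W_k/w_k\le1$.

If $w_k\ge1$, apply Algorithm 1 to the group. If it stops in Line 2, Lemma 3 bounds the makespan by $1+\frac{W_k}{2w_k}=1+\frac W{2w}$. Otherwise $\Delta>1-\frac{W_k}{2w_k}\ge\frac12$, and Lemma 4 gives the same bound.

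Each group requires one maximum flow computation, and the schedules constructed above have polynomially many rate changes. ∎

## 6 Approximation Bounds

The capacity in Theorem 4 need not be the actual number of processors. Choosing it from the task set alone gives a graph that is good on every platform.

**Theorem 5.** Given a dependency graph $G$ of a TS-OCS task set, one can compute in polynomial time a graph $G'$ such that, under global preemptive scheduling and for every $M$,

$$L_M(G')\le\max\Big\{len(G),\frac WM\Big\}+\frac{len(G)}2.\tag{8}$$

Once $M$ is given, a schedule meeting this bound can be computed in polynomial time. In particular, for every fixed $\epsilon>0$, a graph with $\rho(G')\le\frac32+\epsilon$ can be computed in polynomial time.

*Proof.* Apply Theorem 4 with $w=W/len(G)$, which gives $L_w(G')\le\frac32len(G)$. This implies (8) for $M\ge w$. For $M<w$, inequality (4) gives $L_M(G')\le W/M+\frac12len(G)$. The schedule is obtained by the slowdown in Lemma 1, followed by McNaughton's rule.

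For every fixed $\delta>0$, a graph with $len(G)\le(1+\delta)L^*$ can be found in polynomial time by [1, Theorem 7 and Lemma 5], which builds on [5]. Then (1) and (8) yield $\rho(G')\le\frac32(1+\delta)$. ∎

Applied to $G^*$, the same construction halves the smaller term in the usual bound $L^*+W/M$. It also shows that one critical section per task admits a constant strictly below $\varphi$.

**Theorem 6.** Under global preemptive scheduling, every TS-OCS task set has the following properties.

(a) For every $M$,

$$OPT_M\le\max\Big\{L^*,\frac WM\Big\}+\frac12\min\Big\{L^*,\frac WM\Big\}.$$

(b) Some dependency graph has $\rho(G)\le\sqrt2$.

*Proof.* (a) If $W/M\le L^*$, apply Theorem 4 to $G^*$ with $w=M$. Otherwise apply (8) to $G^*$.

(b) Choose $w_0$ with $W/w_0=(2\sqrt2-2)L^*$. Then $w_0\ge W/L^*$, so Theorem 4 gives $H=OPT_{w_0}\le\sqrt2L^*$. By Lemma 2, an optimal graph for capacity $w_0$ has

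$$\rho(G)\le\max\Big\{\sqrt2,\;2-\frac{2\sqrt2-2}{\sqrt2}\Big\}=\sqrt2.\qquad∎$$

By Theorems 3(b) and 6(a), the worst-case gap of (1) for TS-OCS is exactly $3/2$. No analysis that compares only with (1) can improve the constant in Theorem 5, even for an algorithm that knows $M$.

## 7 Conclusion

We studied the cost of ordering non-nested critical sections before the number of processors is known. For frame-based tasks under global preemptive scheduling, the findings are these:

- The factor $2$ of the dependency graph approach comes partly from minimizing the critical path. The unavoidable worst-case cost of a platform-independent first step is exactly $\varphi$.
- With one critical section per task, one minimum cut per semaphore turns a graph with a nearly shortest critical path into one with ratio $3/2+\epsilon$ on all platforms. The best possible constant in this case remains open between $1.186$ and $\sqrt2$.
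- Our lower bounds hold for the restricted paradigms as well, but our upper bounds use preemption and migration within subjobs and ignore their overheads. We do not know whether the upper bounds extend to semi-partitioned or partitioned scheduling.

## Appendix

**Proof of (5).** Fix a dependency graph $G$ of the instance in Theorem 2. Let $S_\infty$ be the schedule that runs every subjob as early as possible, and let $S$ be an optimal schedule of $G$ on $M=(b+1)d$ processors. We may assume $len(G)\le2a$ and $L_M(G)\le3a$, since otherwise (5) holds. We ignore finite sets of instants and of points of work throughout.

**Step 1: Conflicting work is almost entirely ordered.** Suppose that phase $f$ touches $\sigma_g$ between its pieces, and let $u$ be a piece of phase $g$. Any two pieces of $f$ are separated by a touch of $\sigma_g$, which is comparable with $u$. Hence one of the two pieces is comparable with $u$. So $u$ is incomparable with at most one piece of $f$.

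Call a piece of $f$ *irregular* if it is incomparable with such a piece $u$ for some such $g$, and *regular* otherwise. The irregular pieces of $f$ have total length at most

$$\sum_{g<f}B^{g-f}\le\frac1{B-1}=\frac1F.$$

The same definition and bound apply to each short task. Since $F\ge b$, we obtain:

- The long tasks have at most $1$ unit of irregular work in total.
- The short tasks have at least $bd(b-1)$ units of regular work.
- Regular pieces of conflicting phases are comparable.
- A regular piece of a short task of type $t$ is comparable with all pieces of all phases outside column $t$.

Call an instant of a schedule *mixed* if regular pieces of phases in two different columns are running. At a mixed instant no regular piece of a short task can run, because one of the two columns differs from its type. If $\mu$ is the total mixed time of $S$, then

$$L_M(G)\ge\mu+\frac{bd(b-1)}{(b+1)d}\ge\mu+b-2.\tag{9}$$

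**Step 2: Comparing the two schedules.** Call a point of regular work of a long task *marked* if $S_\infty$ executes it at a mixed instant. A marked point *escapes* if $S$ executes it at a non-mixed instant. We claim that $S$ executes at most two escaping points at a time.

Suppose it executes three such points $u_1,u_2,u_3$ together. They lie in one column and belong to different tasks, so their rows are distinct. Number them in non-decreasing order of their times in $S_\infty$.

Since $u_2$ is marked, $S_\infty$ executes it together with a regular point $v$ from another column. The phases of $u_2$ and $v$ cannot conflict, so $v$ lies in the row of $u_2$. Its phase therefore conflicts with those of $u_1$ and $u_3$, and its piece is comparable with theirs. The times in $S_\infty$ force the piece of $u_1$ to precede that of $v$, and the piece of $v$ to precede that of $u_3$. This contradicts the simultaneous execution of $u_1$ and $u_3$ in $S$.

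The total escaping work is thus at most $2L_M(G)\le6a$. Divide the long tasks into $n^2$ classes by their index modulo $n^2$, and select a class with at most $6a/n^2=6n$ escaping work. The *selected* tasks have indices

$$x_j=x_0+jn^2,\qquad j=0,\dots,r-1.$$

**Step 3: Marked work forces mixed time in $S$.** Define times $0=\theta_0<\theta_1<\dots<\theta_p$ in $S_\infty$ as follows. Time $\theta_i$ is the first time at which some selected task has executed $n$ units of marked work since $\theta_{i-1}$. We stop when no such time exists. Each *period* $[\theta_{i-1},\theta_i]$ contains at least $n$ units of mixed time. Hence $pn\le len(G)$ and $p\le2n^2$.

Consider the $n$ units of marked work that end period $i$. Discard the parts in the first and the last phase that they meet. At least $n-2$ units remain, enclosed by two touches of $\sigma_0$ that $S_\infty$ executes strictly inside the period.

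All touches of $\sigma_0$ form a chain in $G$. The remaining portions of different periods are therefore executed at disjoint times in $S$ as well. Each portion belongs to one task, and at most $6n$ of their total work escapes. It follows that

$$\mu\ge p(n-2)-6n\ge pn-4n^2-6n.$$

If $pn>a-n^2$, then (9) and $n\ge7$ give

$$L_M(G)\ge a+b-5n^2-6n-2\ge a+b-6n^2,$$

which is the second alternative of (5).

**Step 4: Few periods force a long critical path.** Now let $pn\le a-n^2$. All times in this step refer to $S_\infty$.

Let $\omega$ be the continuous function with $\omega(\theta_i)=in$ that is linear in each period and constant after $\theta_p$. A selected task executes at most $n$ marked work in each period and at most $n$ after $\theta_p$. Its marked work in any interval $[t',t'']$ is therefore at most

$$\omega(t'')-\omega(t')+2n.\tag{10}$$

Let $\pi_j(t)$ be the work that $X_{x_j}$ has completed by time $t$, and put

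$$P_j(t)=x_j+\pi_j(t)-\omega(t).$$

This function moves continuously from $x_j$ to $x_j+a-pn$. It must therefore cross the interval

$$I_j=\begin{cases}[x_j,\;x_j+n^2-1]&\text{if }j<r-1,\\ [x_j,\;x_j+a-pn]&\text{if }j=r-1.\end{cases}$$

Choose a time interval $J_j=[t',t'']$ during which $P_j$ stays in $I_j$ and moves from its lower to its upper endpoint. During $J_j$, the task executes $|I_j|+\omega(t'')-\omega(t')$ work. By (10), at least $|I_j|-2n$ of this work is not marked.

Let $E_j\subseteq J_j$ be the set of instants at which the task executes regular unmarked work. These instants are not mixed, and by Step 1,

$$\sum_j|E_j|\ge\sum_j(|I_j|-2n)-1.$$

The sets $E_j$ are pairwise disjoint. At an instant in $E_j\cap E_{j'}$, the two tasks would be in the same column $c$. Then $x_j+\pi_j$ and $x_{j'}+\pi_{j'}$ would both lie in $(c-1,c)$, giving $|P_j-P_{j'}|<1$. But $I_j$ and $I_{j'}$ are at distance at least $1$.

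Adding the mixed and the non-mixed time of $S_\infty$, and using $r\le n$,

$$\begin{aligned}len(G)&\ge pn+(r-1)(n^2-1)+(a-pn)-2nr-1\\&=b-n^2-r-2nr\;\ge\;b-4n^2.\end{aligned}$$

This is the first alternative of (5). ∎
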